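# A Simple Proof That the Instrumental Variable Bounds on Variance Decompositions Are Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract:** A noisy external instrument places bounds on the importance of a macroeconomic shock. Plagborg-Møller and Wolf (2022) show that these bounds are sharp, using the spectral theory of multivariate prediction. We give a short proof from first principles: lower the variance of the instrument, extend the resulting variable to an orthonormal basis, and add the variance back as measurement error. A geometric series then shows that the impulse responses are absolutely summable exactly when the autocovariances of the data are. The model requires this summability, which the original proof does not check.

## 1 Introduction

External instrumental variables (IVs) are a standard tool for estimating the effects of macroeconomic shocks. In a structural vector moving average (SVMA) model, an IV determines the impulse responses to a shock up to one scale parameter $\alpha$ (Stock and Watson, 2018). Variance decompositions depend on that scale. The main theorem of Plagborg-Møller and Wolf (2022, Proposition 1), henceforth PMW, says that every $\alpha$ in an explicit interval is consistent with the second moments of the data.

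However, their proof delegates its main step to a substantial theory. PMW subtract the contribution of the shock from the spectrum of the macro variables, and use a matrix lemma to show that the remainder is positive definite. They then factor the remainder by citing the Wold decomposition theorem and a spectral full-rank criterion that excludes a deterministic component (Hannan, 1970, pp. 158, 162). That criterion is the log-determinant condition, established with Hardy space methods by Wiener and Masani (1957).

In this paper we subtract the *measurement error from the IV* instead. This changes a single number in the autocovariance function, and the lower bound on $\alpha$ is exactly what keeps the spectrum positive definite. The purged IV is still unpredictable, so it can serve as the first element of an orthonormal basis of forecast errors. That basis is the vector of structural shocks. The argument uses only Parseval's identity and orthogonal projection, and it invokes no decomposition, regularity, or factorization theorem.

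We also settle a point that the original proof leaves open. The SVMA model asks for absolutely summable impulse responses, whereas the Wold theorem supplies square-summable ones. We show that the stronger property is attainable if and only if the autocovariances of the data are absolutely summable.

**Literature.** The theorem is due to PMW, and theirs is the only earlier proof we know. Our tools are classical, and our contribution is to combine them into a direct proof. Subtracting error variances while keeping the remainder positive is the device of Frisch (1934), surveyed by Ning et al. (2015). Placing the IV first in a recursive orthogonalization is familiar from Plagborg-Møller and Wolf (2021), who study relative impulse responses.

The expansion in forecast errors is the idea of Wold (1938). Wiener and Masani (1958) used two-sided bounds on the spectrum to obtain square-summable autoregressive expansions, and computed them by a geometric series. Absolute summability of matrix spectral factors is due to Gohberg and Krein (1958). We prove the version we need by adapting Newman's (1975) proof of Wiener's $1/f$ theorem.

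**Outline.** Section 2 sets out the model and the bounds. Section 3 states the theorem and explains the construction. Section 4 shows that its qualifications cannot be dropped, and Section 5 concludes. The proof is in Appendix A.

## 2 Econometric framework

This section recalls PMW's model with one IV and the question their theorem answers. All time series are real with mean zero. A star denotes the conjugate transpose.

### 2.1 Model

**Assumption 1.** *The $n_y$ macro variables $y_t$ satisfy*
$$y_t=\Theta(L)\varepsilon_t=\sum_{\ell=0}^\infty\Theta_\ell\,\varepsilon_{t-\ell},$$
*where $\varepsilon_t$ is $n_\varepsilon$-dimensional white noise with identity variance. The $\Theta_\ell$ are absolutely summable, and $\Theta(e^{-i\omega})$ has full row rank for every $\omega$.*

**Assumption 2.** *For some $\alpha,\sigma_v\ge0$, the IV satisfies*
$$z_t=\sum_{\ell=1}^\infty(\Psi_\ell z_{t-\ell}+\Lambda_\ell y_{t-\ell})+\alpha\varepsilon_{1,t}+\sigma_v v_t,$$
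*where $v_t$ is unit-variance white noise, uncorrelated with $\varepsilon_\tau$ for every $\tau$. The $\Psi_\ell$ and $\Lambda_\ell$ are absolutely summable, and $1-\sum_\ell\Psi_\ell x^\ell\neq0$ for $|x|\le1$.*

An *SVMA-IV model* is one that satisfies both assumptions. In a *square-summable model*, the $\Theta_\ell$ need only be square-summable. Then $\Theta(e^{-i\omega})$ is defined for almost every $\omega$, and the rank condition is understood in that sense.

Let $\tilde z_t$ be the residual from projecting $z_t$ on the past of $(z_t,y_t')'$. In either kind of model,
$$\tilde z_t=\alpha\varepsilon_{1,t}+\sigma_v v_t,\qquad \operatorname{Cov}(y_t,\tilde z_{t-\ell})=\alpha\,\Theta_{\bullet,1,\ell}\quad(\ell\ge0),\tag{1}$$
where $\Theta_{\bullet,1,\ell}$ is the first column of $\Theta_\ell$.

### 2.2 Identification problem

By (1), the forecast variance ratio of the first shock for variable $i$ at horizon $\ell$ is
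$$\mathit{FVR}_{i,\ell}=\frac1{\alpha^2}\times\frac{\sum_{m=0}^{\ell-1}\operatorname{Cov}(y_{i,t},\tilde z_{t-m})^2}{\operatorname{Var}(y_{i,t+\ell}\mid\{y_\tau\}_{\tau\le t})},$$
where conditioning means linear projection. The data determine the second factor, so the problem is to find the values of $\alpha$ that they allow.

Order the IV first, $w_t\equiv(\tilde z_t,y_t')'$, and write the spectral density of $w_t$ as
$$s_w(\omega)=\frac1{2\pi}\begin{pmatrix}\alpha_{UB}^2&b(\omega)^*\\ b(\omega)&Y(\omega)\end{pmatrix}.$$
The corner entry is constant because $\tilde z_t$ is serially uncorrelated. PMW's bounds are
$$\alpha_{UB}^2=\operatorname{Var}(\tilde z_t),\qquad \alpha_{LB}^2=\sup_\omega q(\omega),\qquad q\equiv b^*Y^{-1}b.$$
In their notation, $q=2\pi s_{\tilde z^\dagger}$.

## 3 Identification results

We describe the construction first without dynamics, where it is a Cholesky decomposition, and then in general.

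### 3.1 Static model

Suppose $b$ and $Y$ are constant, with $Y$ positive definite. Given $0\le\alpha\le\alpha_{UB}$, replace the variance of the IV by $\alpha^2$:
$$M\equiv\begin{pmatrix}\alpha^2&b^*\\ b&Y\end{pmatrix}.\tag{2}$$
Completing the square gives, for $c\in\mathbb C$ and $u\in\mathbb C^{n_y}$,
$$\begin{pmatrix}c\\u\end{pmatrix}^{\!*}M\begin{pmatrix}c\\u\end{pmatrix}=(\alpha^2-q)\,|c|^2+(u+cY^{-1}b)^*\,Y\,(u+cY^{-1}b).\tag{3}$$
So $M$ is positive definite if and only if $\alpha^2>q$. In that case its lower triangular Cholesky factor has first row $(\alpha,0,\dots,0)$. Taking the other rows as $\Theta_0$ and setting $\sigma_v^2=\alpha_{UB}^2-\alpha^2$ reproduces the moments of the data.

### 3.2 Dynamic model: shock scale

Now define $M(\omega)$ by (2) at each frequency. Identity (3) is unchanged.

**The bounds.** Suppose a model generates a continuous, positive definite $s_w$. By (1), $\alpha\le\alpha_{UB}$, and $M/2\pi$ is the spectral density of $(\alpha\varepsilon_{1,t},y_t')'$. Thus $M$ is positive semidefinite, and (3) with $c=1$ and $u=-Y^{-1}b$ gives $\alpha\ge\alpha_{LB}$.

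**The identified set.** The main theorem is the converse.

**Proposition 1.** *Suppose the spectral density $s_w$ is continuous and everywhere positive definite, and that $\operatorname{Cov}(\tilde z_t,w_{t-\ell})=0$ for all $\ell\ge1$. Fix $\alpha\in(\alpha_{LB},\alpha_{UB}]$.*

*(i) A square-summable model with this $\alpha$ generates $s_w$.*

*(ii) An SVMA-IV model with this $\alpha$ that generates $s_w$ exists if and only if the autocovariances of $w_t$ are absolutely summable.*

*In both parts, $n_\varepsilon=n_y+1$ shocks suffice, and $(\varepsilon_t',v_t)'$ can be taken i.i.d. Gaussian.*

Part (i) is what PMW's proof establishes. Their statement asserts an SVMA-IV model and has no explicit summability hypothesis. If the series defining $s_w$ is understood to converge absolutely, their statement is the "if" half of (ii). Otherwise, the "only if" half shows that absolute summability must be relaxed, as in (i). The proposition therefore covers their theorem on either reading.

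**Comparison with the original proof.** Identity (3) is the Schur complement calculation that also underlies PMW's matrix lemma. The saving comes after it. PMW construct the shock of interest by hand and obtain the others from general prediction theory. We obtain all shocks at once, as one orthonormal basis.

Some argument is unavoidable at this stage, since the case $b=0$ already says that every continuous, positive definite spectrum has a one-sided moving average representation. Ours is a single observation. Because $M$ is bounded above and below, each variable in the span of the purged data has *unique* coefficients on those data. Uniqueness shows both that the forecast errors have full rank and that they span the data, which are the two facts supplied by the log-determinant criterion.

### 3.3 Extension: multiple instruments

The same proof handles $n_z$ IVs that load on the first $n_z$ shocks through a real square matrix $\Gamma$, a case considered in PMW's online appendix. Suppose $\Sigma_v\equiv\operatorname{Var}(\tilde z_t)-\Gamma\Gamma'$ is positive semidefinite and $\Gamma\Gamma'-q(\omega)$ is everywhere positive definite. Then $\Gamma$ is nonsingular.

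Put $\Gamma\Gamma'$ in the corner of (2), so that the first term on the right of (3) becomes $c^*(\Gamma\Gamma'-q)c$. In Appendix A.1, start the basis with $\Gamma^{-1}$ times the first $n_z$ entries of $x_0$, and add back noise with variance $\Sigma_v$. With $n=n_y+n_z$, nothing else changes.

## 4 Analytical illustrations

Two examples with $n_y=1$ show that Proposition 1 needs its qualifications. Neither is used in the proof.

### 4.1 Summability

The series $f(\omega)=\sum_{\ell\ge2}\sin(\ell\omega)/(\ell\log\ell)$ converges uniformly, as does any sine series with decreasing coefficients of order $o(1/\ell)$ (Zygmund, 1959, ch. V, Thm. 1.3). Take $\alpha_{UB}=1$, $b=0$, and
$$Y(\omega)=K+\sin(\omega)f(3\omega),\qquad K>\max|f|.$$
Then $Y$ is even, continuous, and positive, so the hypotheses of the proposition hold. The autocovariances of $y_t$ at lags $3\ell\pm1$ have absolute value $1/(4\ell\log\ell)$, which is not summable. Hence a square-summable model fits for every $\alpha\in(0,1]$, but no model satisfying Assumption 1 does.

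### 4.2 The lower endpoint

Take $\alpha_{UB}^2=2$, $b=1$, and $Y=1+g$, where $g(\omega)=\max\{\cos\omega,0\}^3$. The hypotheses hold, and $\alpha_{LB}=1$.

In a model with $\alpha=1$, equation (1) forces $\Theta_{1,1}(L)=1$, so $\sum_{j\ge2}|\Theta_{1,j}(e^{-i\omega})|^2=g(\omega)$. Each term then vanishes almost everywhere on an arc. A one-sided square-summable Fourier series that vanishes on a set of positive measure is zero (Rudin, 1987, Thm. 17.18). This contradicts $g\not\equiv0$, so $\alpha_{LB}$ need not be attained.

## 5 Conclusion

The sharpness of PMW's bounds has an elementary explanation. Any amount of variance that can be removed from the IV while leaving the joint spectrum positive definite can be interpreted as measurement error. What remains of the IV is a forecast error, and so it can be a structural shock. The resulting impulse responses are absolutely summable whenever the data permit.

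## A Appendix

### A.1 Proof of Proposition 1(i)

**Removing the noise.** Let $n=n_y+1$. Since $\alpha>\alpha_{LB}$, identity (3) shows that $M(\omega)$ is positive definite for every $\omega$. By continuity, $\delta I\le M(\omega)\le\Delta I$ on $[0,2\pi]$ for some constants $0<\delta\le\Delta$.

Let $x_t$ be a stationary Gaussian process with spectral density $M/2\pi$, and label its entries $x_t=(\alpha\varepsilon_{1,t},y_t')'$. Its autocovariances $M_\ell\equiv\operatorname{Cov}(x_t,x_{t-\ell})$ equal those of $w_t$ for $\ell\ne0$. Hence $\varepsilon_{1,t}$, which has unit variance, is orthogonal to $x_s$ for all $s<t$.

For a finitely supported sequence of vectors $a_s\in\mathbb R^n$, put $\hat a(\omega)=\sum_s a_se^{-i\omega s}$. Then $\operatorname{Var}(\sum_s a_s'x_s)=\frac1{2\pi}\int_0^{2\pi}\hat a^*M\hat a\,d\omega$, so Parseval's identity gives
$$\delta\sum_s|a_s|^2\;\le\;\operatorname{Var}\Big(\sum_s a_s'x_s\Big)\;\le\;\Delta\sum_s|a_s|^2.\tag{4}$$

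**Completing the basis.** Let $H_t$ be the closed linear span of the entries of $\{x_s\}_{s\le t}$. By (4), finite sums $\sum_s a_s'x_s$ form a Cauchy sequence in mean square exactly when their coefficients form one in $\ell^2$. So $H_t$ consists of the sums $\sum_{s\le t}a_s'x_s$ with square-summable coefficients. Inequality (4) extends to these sums, so the coefficients are unique. Reading off coefficients, we get
$$\dim(H_t\ominus H_{t-1})=n,\qquad \bigcap_t H_t=\{0\},\tag{5}$$
where $\ominus$ denotes the orthogonal complement.

Extend the unit vector $\varepsilon_{1,0}$ to an orthonormal basis $\varepsilon_0=(\varepsilon_{1,0},\dots,\varepsilon_{n,0})'$ of $H_0\ominus H_{-1}$. Write $\varepsilon_0=\sum_{j\ge0}A_jx_{-j}$ and set $\varepsilon_t=\sum_{j\ge0}A_jx_{t-j}$. By stationarity, $\varepsilon_t$ is an orthonormal basis of $H_t\ominus H_{t-1}$ with first entry $\varepsilon_{1,t}$. In particular, $\varepsilon_t$ is i.i.d. $N(0,I_n)$.

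An element of $H_t$ orthogonal to $\varepsilon_t,\varepsilon_{t-1},\dots$ lies in $H_{t-1}$, then in $H_{t-2}$, and so on, so it is zero by (5). Thus the entries of $\{\varepsilon_s\}_{s\le t}$ form an orthonormal basis of $H_t$. Expanding $y_t$ in this basis gives
$$y_t=\sum_{\ell\ge0}\Theta_\ell\,\varepsilon_{t-\ell},\qquad\Theta_\ell=\operatorname{Cov}(y_t,\varepsilon_{t-\ell}),$$
with square-summable coefficients. The rank condition holds because $\Theta(e^{-i\omega})\Theta(e^{-i\omega})^*=Y(\omega)$ almost everywhere.

**Restoring the noise.** Let $\sigma_v^2=\alpha_{UB}^2-\alpha^2\ge0$ and $z_t=\alpha\varepsilon_{1,t}+\sigma_vv_t$, where $v_t$ is i.i.d. $N(0,1)$ and independent of $\{x_s\}$. Assumption 2 holds with $\Psi_\ell=0$ and $\Lambda_\ell=0$, and $\tilde z_t=z_t$. The noise raises the corner entry of $M$ to $\alpha_{UB}^2$ and changes nothing else, so $(\tilde z_t,y_t')'$ has spectral density $s_w$. ∎

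### A.2 Proof of Proposition 1(ii)

**Only if.** Absolutely summable $\Theta_\ell$ give absolutely summable autocovariances, by (1) and the formula $\operatorname{Cov}(y_t,y_{t-h})=\sum_{\ell\ge0}\Theta_{\ell+h}\Theta_\ell'$ for $h\ge0$.

**If.** Take the model from Appendix A.1, where now $\sum_\ell\|M_\ell\|<\infty$ in operator norm. The matrix $\Theta_\ell$ consists of the last $n_y$ rows of $\sum_{j\ge0}M_{\ell+j}A_j'$. It therefore suffices to show that the $A_j$ are absolutely summable. Then so are the $\Theta_\ell$, and by continuity $\Theta\Theta^*=Y$ holds at every frequency, which gives Assumption 1 in full.

Write one entry of $\varepsilon_0$ as $\sum_{s\le0}a_s'x_s$. We must show that $\|a\|_1\equiv\sum_s|a_s|$ is finite. Let $C=(M_{s-t})_{s,t\le0}$ be the covariance matrix of $\{x_s\}_{s\le0}$, acting on $\ell^2$. By (4), the symmetric operator $G\equiv I-C/\Delta$ has norm $\rho\le1-\delta/\Delta<1$. Since $\varepsilon_0\perp H_{-1}$, the sequence $d\equiv Ca/\Delta$ is supported at the single date $0$. Moreover,
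$$a=(I-G)^{-1}d=\sum_{k\ge0}G^kd.$$

For $j\ne0$, the $j$-th block diagonal of $G$ has norm $\|M_j\|/\Delta$. Choose $m$ so large that $\tau\equiv\sum_{|j|>m}\|M_j\|/\Delta$ satisfies $r\equiv\rho+2\tau<1$. Split $G$ into pieces: the band of diagonals $|j|\le m$ is one piece, and each remaining diagonal is a piece of its own. The band has norm at most $\rho+\tau$, so the norms of all pieces sum to at most $r$.

If a sequence is supported on an interval of dates, applying the band lengthens that interval by at most $2m$, while applying a single diagonal only shifts it. Expand $G^kd$ into products of $k$ pieces applied to $d$. Each term is supported on at most $2mk+1$ dates, and the $\ell^2$ norms of the terms sum to at most $r^k\|d\|_2$. Applying Cauchy–Schwarz to each term gives
$$\|a\|_1\le\|d\|_2\sum_{k\ge0}\sqrt{2mk+1}\;r^k<\infty.\qquad∎$$
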